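# Counting slices, segments and gaps in the Pareto set of a separable random biobjective mixed integer program

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study biobjective mixed integer linear programs in which $k$ unconstrained binary variables have independent uniform objective coefficients, while the continuous variables range over an arbitrary polytope that does not depend on the binary ones. One explicit integral gives the expected number of slice problems contributing to the Pareto set, to any prescribed relative accuracy plus an additive $O(k)$, uniformly in the polytope. Companion formulas count gaps and, under further conditions on the slice, line segments. The formulas express the fact that the Pareto set samples each slice according to an explicit Boltzmann density. For a slice of unit size made of $k$ equally wide segments with evenly spaced slopes, they give asymptotically about $1.80\,k^{3/2}/\sqrt{\ln k}$ slices but $k^2$ segments.

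KEYWORDS

Biobjective, Mixed integer, Pareto, Slice problem, Average-case analysis

## 1. Introduction

This paper concerns the size of the Pareto set $Y_N$ of the biobjective mixed integer linear program (BOMILP)

$$\max_{x,y}\left\{\begin{array}{l} f_1:=-w^\intercal x+y_1\\ f_2:=\ \ \,c^\intercal x+y_2\end{array}\right\}\quad\text{s.t.}\quad x\in\{0,1\}^k,\ y\in Q. \tag{1}$$

The entries of $w$ and $c$ are independent and uniform on $[0,1]$. The polygon $Q\subset\mathbb R^2$ is the image of an arbitrary bounded linear program in continuous variables. It is deterministic, may depend on $k$, and has a Pareto set made of $\ell\ge1$ segments. Note that no constraint involves the binary variables.

Fixing $x$ gives a *slice problem*. Let $n$ be the number of slices that meet $Y_N$, let $s_1$ be the number of segments of $Y_N$, and let $g$ be the number of gaps between consecutive segments. Such quantities govern the work of objective space algorithms [1, 7, 15]. In particular, Adelgren and Bennett [1, Proposition 5] bound by $n+s_1+g+2$ the number of single objective MILPs solved by their slice problem exploitation method (SPEM). They also observe that the Pareto sets of the instances from [7] are largely made of short segments crowded along a curve resembling a parabola.

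In model (1) the parabola is easily explained. For $0\le\lambda\le1$, the items with $c_i>\lambda w_i$ have total weight and profit $k(\frac12-\frac\lambda3,\frac12-\frac{\lambda^2}6)+o(k)$. We ask about the crowding: *how does the shape of one slice determine the number of slices, segments and gaps along this curve?* Theorems 1 and 2 answer this question.

The probabilistic study of Pareto sets has concentrated on pure integer problems. For the uniform knapsack problem, Beier and Vöcking [4] bounded the expected size by $O(k^3)$ and studied it experimentally in [5]. The bound was later improved to $O(k^2)$, in a much more general model [6]. Upper and lower bounds for more objectives appear in [8, 9, 14]. We are not aware of an earlier asymptotic formula for a mixed integer Pareto set.

We borrow several ideas. Studying a random knapsack problem through subsets of items with small reduced cost, and using second moments to hit a prescribed weight, goes back to Lueker [13] and to Goldberg and Marchetti-Spaccamela [12]. Isolating one coefficient at a time is the approach of [4, 6]; we use it in the exact form of a Kac–Rice identity [2]. We count subsets with product measures, as is done for integer partitions [11], and identify a limiting density by Stein's method [10]. The underlying intuition is the local random energy picture of Bauke and Mertens [3].

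## 2. Definitions and Notation

We use $t=f_2-f_1$ as the horizontal coordinate and $f_1+f_2$ as the vertical one. Item $i$ becomes $(a_i,b_i)=(c_i+w_i,\,c_i-w_i)$, which has density $1/2$ on $\{|b|\le a\le2-|b|\}$. Its *slope* is $b_i/a_i$. The pair $(b_i/a_i,a_i)$ has density $a/2$ on $\{(\sigma,a):|\sigma|<1,\ 0\le a\le r(\sigma)\}$, where

$$r(\sigma):=\frac{2}{1+|\sigma|}\in[1,2].$$

The region dominated by $Q$ lies under the graph of

$$h(u):=\max_{y\in Q}\{y_1+y_2-|u-(y_2-y_1)|\}.$$

This function is concave and piecewise linear, with breakpoints $v_0<\dots<v_\ell$. Its slope is $1$ to the left of $v_0$ and $-1$ to the right of $v_\ell$. The region dominated by the feasible points of (1) lies under the graph of

$$F(t):=\max_xF_x(t),\qquad F_x(t):=b^\intercal x+h(t-a^\intercal x).$$

We call the maximizer $x(t)$ the *leader* and $X(t):=t-a^\intercal x(t)$ its *position*. The position tells us which point of the slice is visible at $t$. A *switch* is a value of $t$ at which the leader changes. For a symmetric measurable $W:\mathbb R^2\to[0,\infty)$, put

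$$N(W):=\sum_{\text{switches }t}W\big(X(t-),X(t+)\big).$$

Let $W_v(u,u')$ be the indicator that $v$ lies between $u$ and $u'$. Proposition 1 shows that almost surely

$$n=1+N(1),\qquad s_1=\ell+N(1)+\sum_{j=1}^{\ell-1}N(W_{v_j}),\qquad g=N(\max\{W_{v_0},W_{v_\ell}\}). \tag{2}$$

Throughout, $|\cdot|$ also denotes length or cardinality, and $C$ denotes an absolute constant that may change from line to line.

## 3. The Slice Sampling Law

For $\sigma\in(-1,1)$, the distance from the slice to its supporting line of slope $\sigma$ is the convex function

$$q_\sigma(u):=\max_v\{h(v)-\sigma v\}-(h(u)-\sigma u).$$

From it we define the following quantities, all of which depend on $\sigma$:

$$\varepsilon:=|\{q_\sigma\le1/k\}|,\qquad L:=\max\{1,\ln(1/\varepsilon)\},\qquad H:=\frac{6L}{\pi^2},\qquad \beta:=\frac{kr}{H},$$

$$Z:=\int e^{-\beta q_\sigma(u)}du,\qquad p_\sigma(u):=\frac{e^{-\beta q_\sigma(u)}}{Z}.$$

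Informally, when $\varepsilon$ is small, the position has density $p_\sigma$ along the part of $Y_N$ whose overall slope is $\sigma$, and consecutive leaders there differ in about $H$ variables. Set

$$J_\sigma(W):=\frac\beta2\iint W(u,u')\,|h'(u)-h'(u')|\,p_\sigma(u)p_\sigma(u')\,du\,du',\qquad \Lambda(W):=\frac k6\int_{-1}^1r^3J_\sigma(W)\,d\sigma.$$

Since $p_\sigma'=-\beta q_\sigma'p_\sigma$, direct integration gives

$$J_\sigma(1)=2\int p_\sigma^2,\qquad J_\sigma(W_v)=p_\sigma(v). \tag{3}$$

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $k$, all $Q$, and all symmetric measurable $W$ with values in $[0,1]$,*

$$|\mathbb E N(W)-\Lambda(W)|\le\eta\,\Lambda(1)+C_\eta k.$$

*In particular, along any sequence of instances of (1) with $\Lambda(1)/k\to\infty$,*

$$\mathbb E n\sim\frac k3\int_{-1}^1r(\sigma)^3\int p_\sigma(u)^2\,du\,d\sigma .$$

The weighted sum optima already use $k+1$ different slices. Hence $\mathbb En=\Theta(k+\Lambda(1))$ in every case, with absolute constants.

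**Theorem 2.** *Let $k\to\infty$. Suppose that $\varepsilon\to0$ in measure on $(-1,1)$ and that consecutive breakpoints of $h$ are at least $\theta=\theta(k)$ apart. Then*

$$\mathbb E s_1=\ell+\Lambda(1)+\frac k6\int_{-1}^1r^3\sum_{j=1}^{\ell-1}p_\sigma(v_j)\,d\sigma+o\big(\Lambda(1)+k/\theta\big).$$

We record some elementary bounds. The slopes of $q_\sigma$ lie in $[\sigma-1,\sigma+1]$. Together with convexity, this gives

$$\varepsilon\ge\frac1{k(1-|\sigma|)},\qquad |\{kq_\sigma\le y\}|\le(1+y)\varepsilon,\qquad e^{-4}\varepsilon\le Z\le(1+H)\varepsilon. \tag{4}$$

Place the origin at a minimizer of $q_\sigma$. Then $q_\sigma(u+u')\ge q_\sigma(u)+q_\sigma(u')$ whenever $u$ and $u'$ have the same sign. Consequently,

$$\frac1Z\le J_\sigma(1)\le\frac2Z,\qquad \int_u^\infty p_\sigma\le Zp_\sigma(u),\qquad \int_u^\infty p_\sigma\le e^{-u/Z}\qquad(u\ge0), \tag{5}$$

where the last inequality follows by integrating the middle one. The left tail satisfies the same bounds.

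## 4. An Illustrative Example

We first keep $Q$ fixed. Let $1=\sigma_0>\dots>\sigma_{\ell+1}=-1$ be the slopes of $h$, and put

$$\kappa_j:=\frac{\pi^2}{36}\int_{\sigma_{j+1}}^{\sigma_j}r(\sigma)^4\,\frac{(\sigma_j-\sigma)(\sigma-\sigma_{j+1})}{\sigma_j-\sigma_{j+1}}\,d\sigma.$$

For $\sigma_{j+1}<\sigma<\sigma_j$ we have $L\sim\ln k$, and $p_\sigma$ is asymptotically a two-sided exponential density centered at $v_j$. Thus both $J_\sigma(1)$ and $p_\sigma(v_j)$ are asymptotic to $\beta(\sigma_j-\sigma)(\sigma-\sigma_{j+1})/(\sigma_j-\sigma_{j+1})$, and the other breakpoints contribute lower order terms. Dominated convergence applies because $1/Z\le C\min\{k/L,e^L\}\le Ck/\ln k$. We obtain

$$\mathbb En\sim\Big(\sum_{j=0}^\ell\kappa_j\Big)\frac{k^2}{\ln k},\qquad \mathbb Eg\sim(\kappa_0+\kappa_\ell)\frac{k^2}{\ln k},\qquad \mathbb E(s_1+g)\sim2\,\mathbb En. \tag{6}$$

Now let the slice become smoother as $k$ grows. Fix $\alpha>0$ and take $\ell=\lfloor k^\alpha\rfloor$ continuous variables in $[0,1]$. Give the $j$th one weight $\frac{j}{\ell(\ell+1)}$ and profit $\frac{\ell+1-j}{\ell(\ell+1)}$. The segments of $h$ then have width $\theta=1/\ell$, and consecutive slopes differ by $\Delta=2/(\ell+1)$. Consider the following two cases.

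**Case 1: $\alpha<1/2$.** Suppose $\sigma$ lies at relative position $z\in(0,1)$ between two consecutive slopes. Then $L\sim\ln(k/\ell)$, the density again concentrates near one breakpoint, and

$$J_\sigma(1)\sim\sum_jp_\sigma(v_j)\sim\beta\Delta z(1-z).$$

For domination, use $\sum_jp_\sigma(v_j)\le\ell+2/Z$ and $1/Z\le C\min\{\beta\Delta+\ell,e^L\}=O(k/(\ell\ln k))$. Since $\int_{-1}^1 r^4=28/3$,

$$\mathbb En\sim\frac{7\pi^2}{81}\,\frac{k^2}{\ell\ln(k/\ell)},\qquad \mathbb Es_1\sim2\,\mathbb En,\qquad \mathbb Eg=o(\mathbb En). \tag{7}$$

**Case 2: $\alpha\ge1/2$.** Near its minimizer, $q_\sigma(u)=(1+o(1))u^2+O(|u|/\ell)$. Hence $L\sim\frac12\ln k$ and $\sqrt\beta/\ell\to0$, so $p_\sigma$ is asymptotically Gaussian. This gives

$$\int p_\sigma^2\sim\sqrt{\beta/2\pi},\qquad \sum_jp_\sigma(v_j)\sim\ell.$$

For domination, use $1/Z\le C\min\{\sqrt\beta,e^L\}=O(\sqrt{k/\ln k})$. Since $\int_{-1}^1 r^{7/2}=\frac85(4\sqrt2-1)$,

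$$\mathbb En\sim\frac{8(4\sqrt2-1)}{15}\sqrt{\frac\pi6}\,\frac{k^{3/2}}{\sqrt{\ln k}},\qquad \mathbb Es_1\sim k\ell. \tag{8}$$

Thus refining the slice first *reduces* the number of segments of $Y_N$, down to $k^{3/2+o(1)}$ at $\alpha=1/2$. Beyond that point the number of slices is asymptotically unchanged, and only the number of segments grows.

## 5. Theoretical Results

In this section we prove Theorems 1 and 2. We first express $\mathbb EN(W)$ through the leaders at two nearby points. We then find the Hamming distance between these leaders and the joint law of their positions.

**Proposition 1.** *Almost surely, the leader is unique except at finitely many switches, $a^\intercal x(t)$ is nondecreasing, (2) holds, and $N(|u-u'|)=\sum_ia_i$.*

*Proof.* Condition on $a$. Three distinct binary vectors are affinely independent, so $(b^\intercal(x-x'),b^\intercal(x-x''))$ has a density. The graphs of $F_x,F_{x'},F_{x''}$ share a point only if this pair lies on a fixed polygonal curve, which has probability zero. Similarly, two graphs almost surely do not meet at a breakpoint of either. Every meeting is therefore a transversal crossing of two graphs.

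If $a^\intercal x>a^\intercal x'$, then $F_x-F_{x'}$ is nondecreasing by concavity. Hence each vector leads on an interval, and each switch moves $X$ backwards across at least one breakpoint.

Up to endpoints, $Y_N$ is the part of the graph of $F$ with slope in $(-1,1)$. All the $F_x$ are 1-Lipschitz, so a unique leader of slope $\pm1$ remains the unique leader up to its adjacent breakpoint and slightly beyond. Thus the leaders are exactly the slices that meet $Y_N$, and each contributes one nondegenerate arc. A gap occurs exactly at a switch with $X(t-)>v_\ell$ or $X(t+)<v_0$.

The position runs from $-\infty$ to $\infty$, so it passes forwards through $v_j$ exactly $1+N(W_{v_j})$ times. Each passage with $1\le j\le\ell-1$ adds one segment to the $n$ arcs, which gives (2). Finally, the jumps of $X$ add up to $\sum_i a_i$, because the leader goes from the zero vector to the all-ones vector. □

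Let $G$ be the function $F$ for the instance without item $k$. Let $U\ge G$ be its linear relaxation, in which $x\in[0,1]^{k-1}$. The graph of $U$ consists of the pieces of $h$ and the vectors $(a_i,b_i)$, arranged by decreasing slope. We call the $t$-intervals belonging to the latter *binary edges*. Outside the interiors of these edges, $G=U$.

**Proposition 2.** *With leaders and positions taken in the instance without item $k$,*

$$\mathbb EN(W)=\frac k2\,\mathbb E\int_{\mathbb R}\int_0^2\mathbf 1_{\{a+|G(t)-G(t-a)|\le2\}}\,\frac{|G'(t)-G'(t-a)|\;W(X(t),X(t-a))}{1+\|x(t)-x(t-a)\|_1}\,da\,dt. \tag{9}$$

*If $W\le1$, restricting $t$ to binary edges whose slope satisfies $1-|\sigma|\ge k^{-1/2}$ changes (9) by at most $Ck$.*

*Proof.* Divide the weight of each switch equally among the variables that change there. By symmetry it suffices to compute the share of item $k$. We have $F(t)=\max\{G(t),G(t-a_k)+b_k\}$, so $x_k$ changes exactly where $G(t)-G(t-a_k)=b_k$. Integrate over $b_k$, changing variables from $b_k$ to $t$ on each linear piece. This gives (9), since $|G(t)-G(t-a)|\le a$ holds automatically.

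Let $X^*(t)$ be the position of the relaxed optimum. It is 1-Lipschitz, constant on binary edges, and has derivative 1 elsewhere. We claim that $|X-X^*|\le2$. If $X>X^*+2$, then some $i$ has $x_i=0<x_i^*$. Optimality of $x^*$ gives $b_i/a_i>h'(X^*+)$ almost surely, so setting $x_i=1$ improves $x$, a contradiction. The other direction is symmetric. It follows that, for almost every $t$ outside the binary edges,

$$|G'(t)-G'(t-a)|\le h'(X^*(t)-4)-h'(X^*(t)+4).$$

The right side integrates to 16 over these $t$.

Next, suppose that $j$ binary edges have slope above $1-k^{-1/2}$. On them we use

$$|G'(t)-G'(t-a)|\le(1-G'(t))+(1-G'(t-a)).$$

Extend each such edge to the left by 2, and further to complete a binary edge if necessary. The union $E$ of the extended edges has length at most $6j$, and $G=U$ at the endpoints of its components. Hence

$$\int_E(1-G')=\int_E(1-U')\le6jk^{-1/2}.$$

For slopes below $-1+k^{-1/2}$, argue in the same way with $1+G'$; the leftmost four units of $E$ add at most 8. In both cases $\mathbb Ej\le k^{1/2}$, and the result follows. □

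### The local problem

Condition on one item, labelled 0, having slope $\sigma$ and width $a_0$, where $1-|\sigma|\ge k^{-1/2}$. We discard a null set of pairs $(\sigma,a_0)$, so that $\sigma$ is not a slope of $h$ and Proposition 1 remains valid. Translate so that $q_\sigma(0)=0$. Write $p=p_\sigma$ and $\gamma=krq_\sigma$, so that $p=e^{-\gamma/H}/Z$.

Let $\bar x_i=\mathbf 1\{b_i>\sigma a_i\}$. Give item $i$ the *cost* and *mark*

$$\rho_i:=kr|b_i-\sigma a_i|,\qquad m_i:=(1-2\bar x_i)a_i,$$

and extend both additively to sets of items. Describe $x$ by the set $S$ on which it differs from $\bar x$, and put $\tau=t-a^\intercal\bar x$. Then the frontier equals $\sigma\tau-d(\tau)/(kr)$ plus a constant, where

$$d(\tau):=\min_S\{\rho(S)+\gamma(\tau-m(S))\}\ge0.$$

We write $S(\tau)$ for the minimizer and $X(\tau)=\tau-m(S(\tau))$ for its position. The binary edge of item 0 is $0\le\tau\le a_0$.

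In (9) there are $k-2$ random items besides item 0. We allow any number between $k-2-\sqrt L$ and $k$. Fix a small $\eta>0$. In Propositions 3–7, $L$ exceeds a threshold depending only on $\eta$, and all estimates are uniform in the remaining data. By (4), $e^L=1/\varepsilon\le k$. A quantity is *negligible* if it is $O(L^{-B})$ for every fixed $B$.

Each random pair $(m_i,\rho_i)$ has density $1/(2kr)$ on a subset of $[-2,2]\times[0,\infty)$. For $\rho\le k^{1/4}$, the section of this subset at height $\rho$ lies in $\{|m|\le r+k^{-3/4}\}$ and contains

$$\mathcal M:=\{k^{-1/4}\le|m|\le r-k^{-1/4}\}.$$

A random item is *admissible* if $\rho_i\le k^{1/4}$ and $m_i\in\mathcal M$. Given the set of admissible items and their costs, their marks are independent and uniform on $\mathcal M$.

Let $\nu(y):=1/(1+e^y)$. Given the items, a *sample at temperature $T$* contains each item $i$ independently with probability $\nu(\rho_i/T)$. It equals $S$ with probability $e^{-\rho(S)/T}/\Xi$, where $\Xi=\prod_i(1+e^{-\rho_i/T})$. We will use

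$$\int_0^\infty\ln(1+e^{-y})\,dy=\int_0^\infty y\nu(y)\,dy=\frac{\pi^2}{12}=\frac{L}{2H},\qquad \int_0^\infty2\nu(1-\nu)=1,\qquad \int_0^\infty\nu=\ln2. \tag{10}$$

**Proposition 3.** *Let $H\le T\le2H$, and let $\chi_i,\chi_i'$ indicate membership in two conditionally independent samples at temperature $T$. Suppose $|f(m,y,\chi,\chi')|\le(1+y)(\chi+\chi')+e^{-y}$. Let*

$$\bar f:=\frac1{2r}\int_{-r}^r\int_0^\infty\mathbb Ef(m,y,\chi,\chi')\,dy\,dm,$$

*where $\chi,\chi'$ are independent Bernoulli variables with mean $\nu(y)$. For fixed $\delta>0$ and large $L$,*

$$\mathbb P\Big(\Big|\sum_if(m_i,\rho_i/T,\chi_i,\chi_i')-T\bar f\Big|>\delta H\Big)\le2e^{-c(\delta)L},\qquad c(\delta)>0.$$

*The same holds if the sum is restricted to admissible items.*

*Proof.* Item 0 contributes $O(1)$. The other terms are independent and identically distributed. The description of their density gives total mean $T\bar f+o(T)$, and also $\mathbb E[f^2e^{|f|/4}]\le CT/k$. Hence the logarithmic moment generating function of the centered sum is at most $CTz^2$ for $|z|\le1/4$. Chernoff's bound finishes the proof. □

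**Proposition 4.** *Without looking at the marks, reserve $\lceil L^{0.9}\rceil$ admissible items, and choose a family $\mathcal F$ of at least $e^L$ sets, each made of at most $2L$ other admissible items. Let $I\subset[-3\sqrt L,3\sqrt L]$ be an interval of length $\varepsilon/2$. Except with negligible probability, some member of $\mathcal F$ together with some reserved items has total mark in $I$.*

*Proof.* Fix an integer $B\ge1$. The marks are symmetric. Their density is at most 1 everywhere, and at least $1/4$ on $\{0.1\le|m|\le0.9\}$.

By the inequalities of Hoeffding and Markov, except with negligible probability, at least half of the sets in $\mathcal F$ satisfy $|m(S)|\le L^{0.6}$. Let $\mathcal A$ be the union of the intervals $I-m(S)$ over these sets. For $S\ne S'$, the difference $m(S)-m(S')$ has density at most 1. Therefore

$$\mathbb E\sum_{S,S'\in\mathcal F}|(I-m(S))\cap(I-m(S'))|\le|\mathcal F||I|+|\mathcal F|^2|I|^2\le3|\mathcal F|^2|I|^2.$$

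Markov's inequality and Cauchy–Schwarz give $|\mathcal A|\ge L^{-B}/12$ with probability $1-O(L^{-B})$. In that case some interval $[z-1,z+1]$ with $|z|\le2L^{0.6}$ meets $\mathcal A$ in measure at least $L^{-B-1}$.

It remains to hit $\mathcal A$ with a sum of reserved marks. In the first half of the reserved items, except with negligible probability, the positive marks and the negative marks each total more than $2L^{0.6}$ in absolute value. Some subset sum $z'$ is then within 2 of $z$. The set $\mathcal A'=(\mathcal A-z')\cap[-3,3]$ has measure $\mu\ge L^{-B-1}$.

Choose an even $j\ge4$ with $0.8j>B+2$. A sum of $j$ marks has density bounded below on $[-3,3]$ by a positive constant depending only on $j$. From the second half of the reserved items form $j$ groups of size $P=\lfloor L^{0.8}\rfloor$. Let $Y$ count the choices of one item per group with total mark in $\mathcal A'$. Then $\mathbb EY=\Omega(P^j\mu)$.

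Disjoint choices are independent. Any two distinct choices both succeed with probability at most $\mu^2$, since each contains an item that the other lacks. Hence $\operatorname{Var}Y\le\mathbb EY+jP^{2j-1}\mu^2$, and $\mathbb P(Y=0)=O(L^{-0.8})$. There are enough items for $2B$ independent repetitions, and the result follows. □

Let $V:=[-2\sqrt L,2\sqrt L]$. A *block* is a subinterval $I$ of $V$ of length $\varepsilon/4$. We put $d_I:=\sup_Id$.

**Proposition 5.** *For every block $I$:*

*(i) for fixed $\delta>0$, the probability that $d_I>(1+\delta)HL/2$ is negligible;*

*(ii) $\mathbb Ed_I^{\,j}=O(L^{2j})$ for every fixed $j$;*

*(iii) $\int_I|d'|\le3d_I+4$.*

*Proof.* We have $\gamma\le2$ on an interval of length $\varepsilon$ containing 0. Hence there is a target interval of length $\varepsilon/2$ such that $d_I\le\rho(S)+2$ whenever $m(S)$ lies in it.

(i) We may assume $\delta\le1$. Sample the admissible items at temperature $T=(1+\delta)H$, and apply Proposition 3, (10) and Markov's inequality. Outside an event of negligible probability determined by the costs, $\ln\Xi\ge(\frac12+\frac\delta4)L$, and with conditional probability at least $1/2$ the sample satisfies

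$$(\tfrac12+\tfrac\delta4)L\le\rho(S)/T\le(\tfrac12+\delta)L,\qquad |S|\le2L.$$

Each such set has probability at most $e^{-(1+\delta/2)L}$, so there are at least $\frac12e^{(1+\delta/2)L}$ of them.

Reserve the $\lceil L^{0.9}\rceil$ cheapest admissible items. Their total cost is $O(L^{1.8})$ except with negligible probability. Deleting them from our sets leaves at least $e^L$ distinct sets. Proposition 4 now gives $d_I\le(1+\delta)(1+2\delta)HL/2+O(L^{1.8})$. Since $\delta$ is arbitrary, (i) follows.

(ii) Arrange the admissible items by increasing cost into groups of $\lceil3L\rceil$. In each group, apply Proposition 4 to the family of all subsets of $\lfloor2L\rfloor$ of its items. Given the costs, the groups hit the target independently, each with probability at least $1/2$.

For an integer $1\le y\le k^{1/8}$, the first $y$ groups exist and contain only costs below $8yL$, except with probability $e^{-cy}$. Thus $\mathbb P(d_I>40yL^2)\le2e^{-cy}$ for an absolute $c>0$. Together with the deterministic bound $d_I\le\sup_V\gamma\le8k\sqrt L$, this proves (ii).

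(iii) Reflecting if necessary, assume $\gamma(\varepsilon/2)\le2$. Let $\tau_0$ be the left endpoint of $I$. Since $m(S(\tau))$ is nondecreasing, the points of $I$ with $m(S(\tau))\le\tau_0$ form an initial subinterval. There $X\ge0$, so $d$ is nondecreasing and gains at most $d_I$. On the rest of $I$ we have $X\le\varepsilon/4$, so $d'\le8/\varepsilon$ by convexity. The upward variation is therefore at most $d_I+2$. The downward variation exceeds it by at most $d_I$. □

### Typical pairs of leaders

Fix a nonzero $C^1$ function $\varphi_0\ge0$ supported in $[0,1]$, with $|\varphi_0|,|\varphi_0'|\le1$. Put $\varphi(y)=\varphi_0(y-y_0)$, where $y_0=y_0(\eta)\ge1$ is so large that

$$\int_{y_0}^{y_0+1}\nu^2\le\frac\eta2\int\varphi\nu.$$

Call item $i$ a *probe* if $m_i\in[\frac13,\frac23]$ and $\rho_i/H\in[y_0,y_0+1]$. Let $\Phi(S)$, $\Phi'(S)$ and $\Psi(S)$ be the sums of $\varphi(\rho_i/H)$, $\varphi'(\rho_i/H)$ and 1, respectively, over the probes in $S$. Set

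$$A:=\frac H{6r}\int\varphi\nu.$$

For fixed $\eta$ this is of order $L$, so we may assume $A\ge1$. A pair $(S,S')$ is *typical* if all of the following hold:

- $\Phi(S),\Phi'(S),\Phi(S'),\Phi'(S')$ are each within $\eta A$ of $A$;
- $\Psi(S\cap S')\le\eta A$;
- $1+|S\triangle S'|$ is within $\eta H$ of $H$.

Integration by parts gives $\int\varphi'\nu=\int\varphi\nu(1-\nu)$. Thus, by Proposition 3 and (10), two samples at temperature $H$ form an atypical pair with probability at most $Ce^{-c_1L}$, where $c_1=c_1(\eta)\in(0,1)$.

Call $(\tau,\tau')$ *good* if $d(\tau),d(\tau')\le L^2$ and $(S(\tau),S(\tau'))$ is typical. Otherwise call it *bad*. Let $K\ge1$ be the number of items of cost at most $L^2$. Its fixed moments are polynomial in $L$, and $\mathbb P(K>3L^2)$ is negligible. Finally, put

$$\Gamma(u):=\frac1Z+\frac{|\gamma'(u)|}{H},\qquad \Gamma_\tau:=\Gamma(X(\tau)).$$

Then $\int\Gamma p=3/Z$. Since $d'=\gamma'(X)$, Proposition 5(iii) and (4) give

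$$\int_I\Gamma_\tau\,d\tau\le C(1+d_I)\quad\text{for every block }I. \tag{11}$$

**Proposition 6.** *The quantity $Z\,\mathbb E\big[K\iint_{V^2}\mathbf 1\{(\tau,\tau')\text{ bad}\}\,\Gamma_\tau\,d\tau\,d\tau'\big]$ is negligible.*

*Proof.* Take $\delta=c_1/4$ and $T=H$. Cover $V^2$ by $O(L/\varepsilon^2)$ products of blocks $I\times I'$. For each product, consider the event

$$K>3L^2,\quad\text{or}\quad\ln\Xi>(1+\delta)L/2,\quad\text{or}\quad\max\{d_I,d_{I'}\}>(1+\delta)HL/2.$$

It has negligible probability. By (11), Proposition 5(ii) and Cauchy–Schwarz, these events together contribute a negligible multiple of $1/\varepsilon$ to the expectation.

At each remaining bad point, the two leaders form an atypical pair and both cost at most $(1+\delta)HL/2$. Each therefore has sampling probability at least $e^{-(1+\delta)L}$. The expected number of atypical pairs with this property is at most $Ce^{(2+2\delta-c_1)L}$.

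A fixed set $S$ can lead with $d\le L^2$ only where $\gamma(\tau-m(S))\le L^2$. By (4), this region has length at most $CL^2\varepsilon$, and the integral of $\Gamma(\tau-m(S))$ over it is at most $CL^2$. The remaining contribution is thus at most

$$CL^6\varepsilon\,e^{(2-c_1/2)L}=CL^6e^{-c_1L/2}/\varepsilon.$$

Since $Z\le CL\varepsilon$, the result follows. □

### The law of the position

The next result is the main step. It says that the positions at two points are nearly independent with density $p$, in a norm strong enough to control the slopes in (9). The proof integrates by parts in the mark and cost of a probe. Probes are expensive enough that two leaders share few of them, and this makes the boundary terms small.

**Proposition 7.** *Suppose there are $k-2$ random items, $a_0\ge\sqrt\varepsilon$, and $\eta$ is below an absolute constant. Then*

$$\mathbb E\int_{-2}^2\Gamma_\tau\,d\tau\le C/Z.$$

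*Moreover, there is a function $\zeta\ge0$ with $\iint_{[-2,2]^2}\zeta\le C\eta/Z$ and the following property. If $|\omega(u,u')|\le\Gamma(u)$ and $\bar\omega(u'):=\int\omega(u,u')p(u)\,du$, then for almost all $(\tau,\tau')\in[-2,2]^2$,*

$$\big|\mathbb E\,\omega(X(\tau),X(\tau'))-\mathbb E\,\bar\omega(X(\tau'))\big|\le\zeta(\tau,\tau'). \tag{12}$$

*Proof.* Let $j^*=\lfloor\sqrt L/2\rfloor$. For $0\le j\le j^*$, put $V_j=[-2-2j,\,2+2j]$, and let $M_j=\mathbb E\int_{V_j}\Gamma_\tau\,d\tau$ in the model with $k-2-j$ random items. We work in this model for an arbitrary $j<j^*$.

*Step 1: the Stein equation.* Define

$$\psi(u,u'):=\frac1{p(u)}\int_{-\infty}^u\big(\omega(y,u')-\bar\omega(u')\big)p(y)\,dy.$$

Writing $\partial$ for the derivative in the first argument, we have

$$\partial\psi-\gamma'(u)\psi/H=\omega-\bar\omega.$$

The integral over the whole line vanishes, so we may evaluate $\psi$ using the tail that avoids 0. Since $|\bar\omega|\le3/Z$, (5) gives $|\psi|\le5$. The equation then gives $|\partial\psi|\le6\Gamma(u)$.

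*Step 2: integration by parts.* Let $d_i,S_i,X_i$ refer to the model with the random item $i$ removed. We have $i\in S(\tau)$ exactly when $\rho_i<d_i(\tau)-d_i(\tau-m_i)$, and in that case $X(\tau)=X_i(\tau-m_i)$. Consider

$$\Sigma:=\sum_{\text{probes }i\in S(\tau)}\Big[\varphi(\rho_i/H)\,\partial\psi-\varphi'(\rho_i/H)\,\gamma'\psi/H\Big]\big(X(\tau),X_i(\tau')\big).$$

Let $\Theta(y)=\int_{-\infty}^y\varphi\in[0,1]$, and set

$$R_i(z):=H\,\Theta\Big(\frac{d_i(\tau)-d_i(z)}H\Big)\,\psi\big(X_i(z),X_i(\tau')\big).$$

Between switches, $X_i'=1$ and $d_i'=\gamma'(X_i)$. Integrating first over $\rho_i$ and then over $m_i$, the expectation of the $i$th term of $\Sigma$, given all other items, is therefore

$$\frac1{2kr}\int_{\tau-2/3}^{\tau-1/3}R_i'(z)\,dz.$$

The integral equals the difference of the endpoint values minus the jumps of $R_i$. Hence $|\mathbb E\Sigma|\le5H+10D(\tau)$, where

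$$D(\tau):=\frac1{2kr}\sum_i\mathbb E\sum_zH\,\Theta\Big(\frac{d_i(\tau)-d_i(z)}H\Big)$$

and $z$ ranges over the switches of $d_i$ in $[\tau-\frac23,\tau-\frac13]$.

Note that $X_i(\tau')=X(\tau')$ unless $i\in S(\tau')$. At a good point, typicality and Step 1 therefore give

$$\big|\Sigma-A(\omega-\bar\omega)(X(\tau),X(\tau'))\big|\le C\eta A\Gamma_\tau.$$

At a bad point the left side is at most $C(K+A)\Gamma_\tau$. Thus (12) holds with

$$\zeta(\tau,\tau'):=C\eta\,\mathbb E\Gamma_\tau+C\,\mathbb E\big[K\Gamma_\tau\mathbf 1\{(\tau,\tau')\text{ bad}\}\big]+\frac{5H+10D(\tau)}A.$$

*Step 3: the boundary terms.* Item $i$ belongs to both leaders at a switch $\tau$ of $d$ exactly when $z=\tau-m_i$ is a switch of $d_i$ and $\rho_i<d_i(\tau)-d_i(z)$. Consequently,

$$\int_{V_j}D=\mathbb E\sum_{\text{switches }\tau\in V_j}\Phi\big(S(\tau-)\cap S(\tau+)\big). \tag{13}$$

First consider switches at which some random item changes. Divide the weight of each among the random items that change, and change variables from $\rho_i$ to $\tau$ as in Proposition 2. These switches contribute at most

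$$\frac1{2kr}\sum_i\mathbb E\int_{V_j}\int_{-2}^2|d_i'(\tau)-d_i'(\tau-m)|\,\frac{\Psi(S_i(\tau)\cap S_i(\tau-m))}{\max\{1,|S_i(\tau)\triangle S_i(\tau-m)|\}}\,dm\,d\tau.$$

In the model without item $i$, the fraction is at most $2\eta A/H$ at good points and at most $K$ at bad points. By Proposition 6, the expression is at most $C\eta AM_{j+1}+o(1/Z)$.

Now consider switches at which only item 0 changes. The position jumps from $u$ to $u-a_0$, where $u$ is the unique solution of $\gamma(u)=\gamma(u-a_0)$. Since $m(S(\tau))$ is nondecreasing, such switches are at least $a_0$ apart, so each block contains at most one. By (4), at such a switch

$$d\ge\gamma(u)\ge a_0/\varepsilon-1\ge\varepsilon^{-1/2}-1.$$

Summing over a cover of $V_j$ by $O(\sqrt L/\varepsilon)$ blocks, their contribution to (13) is at most $C\varepsilon^2\sum_I\mathbb E[Kd_I^4]=o(1)$.

Combining these estimates with Proposition 6, we obtain

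$$\iint_{V_j\times V_0}\zeta\le C\eta(M_j+M_{j+1})+o(1/Z). \tag{14}$$

*Step 4: closing the estimate.* Taking $\omega(u,u')=\Gamma(u)$ in (12) gives $\mathbb E\Gamma_\tau\le3/Z+\zeta(\tau,\tau')$. Integrate over $V_j\times V_0$ and use (14). For small $\eta$ this yields

$$M_j\le\frac{17(j+1)}Z+\frac{M_{j+1}}3.$$

By (11) and Proposition 5(ii), $M_{j^*}\le L^C/Z$. Since $3^{-j^*}$ is negligible, iteration gives $M_0,M_1\le C/Z$. Now (14) with $j=0$ completes the proof. □

### Proofs of the theorems

*Proof of Theorem 1.* Let $L_0=L_0(\eta)$ be a sufficiently large threshold. We may assume $k\ge e^{L_0}$, since $N(W)\le2^k$ and $\Lambda(1)\le Ck^2$. Condition on the item whose binary edge contains $t$ in (9). By Proposition 2, up to an error of $Ck$, $\mathbb EN(W)$ equals

$$(k-1)\int_{1-|\sigma|\ge k^{-1/2}}\int_0^r\frac{a_0}2\,\mathcal I(\sigma,a_0)\,da_0\,d\sigma, \tag{15}$$

where

$$\mathcal I:=\frac1{2r}\,\mathbb E\int_0^{a_0}\!\!\int_0^2\mathbf 1_*\,\frac{|d'(\tau)-d'(\tau-a)|\;W(X(\tau),X(\tau-a))}{1+|S(\tau)\triangle S(\tau-a)|}\,da\,d\tau$$

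and $\mathbf 1_*$ is the indicator in (9).

Suppose $L>L_0$ and $a_0\ge\sqrt\varepsilon$. At good points the denominator is $(1+O(\eta))H$, and $\mathbf 1_*=\mathbf 1\{a\le r\}$ unless $|a-r|\le L^2/k$. By Proposition 6 and the first assertion of Proposition 7, replacing the denominator by $H$ and the indicator by $\mathbf 1\{a\le r\}$ changes $\mathcal I$ by at most $C\eta/Z$.

Since $\gamma'$ is nondecreasing,

$$\frac{|\gamma'(u)-\gamma'(u')|\,W(u,u')}H=\omega(u,u')+\omega(u',u),\qquad \omega(u,u'):=\frac{\gamma'(u)\operatorname{sgn}(u-u')\,W(u,u')}H.$$

Here $|\omega|\le\Gamma(u)$, $|\bar\omega|\le2/Z$ and $\int\bar\omega p=J_\sigma(W)$. Apply (12) to $\omega$. Then exchange $\tau$ and $\tau'$ and apply it to the function $(u,u')\mapsto\bar\omega(u)/2$. Doing this for both summands gives $|\mathcal I-a_0J_\sigma(W)|\le C\eta/Z$.

For $a_0<\sqrt\varepsilon$, Proposition 5 gives $\mathcal I\le L^C/\varepsilon$. This range therefore contributes at most $L^C=o(1/Z)$ to the inner integral in (15). We conclude that, whenever $L>L_0$ and $1-|\sigma|\ge k^{-1/2}$,

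$$\Big|\int_0^r\frac{a_0}2\,\mathcal I\,da_0-\frac{r^3}6J_\sigma(W)\Big|\le\frac{C\eta}Z\le C\eta J_\sigma(1). \tag{16}$$

If $L\le L_0$, then $\gamma\le2$ on an interval of length $e^{-L_0}$ containing 0. The proofs of Proposition 5(ii) and (iii) therefore apply with $e^{-L_0}$ and $L_0$ in place of $\varepsilon$ and $L$, and give $\mathcal I\le C_\eta$. Also $J_\sigma(1)\le C_\eta$, by (4) and (5).

The same two displays give $J_\sigma(1)\le Ck(1-|\sigma|)$, so the slopes excluded from (15) contribute at most $Ck$ to $\Lambda(1)$. Finally, replacing $k-1$ by $k$ costs at most $\Lambda(1)/k\le Ck$. Integrating (16) and rescaling $\eta$ proves the theorem. □

*Proof of Theorem 2.* By (4) and (5), $J_\sigma(1)\to\infty$ in measure, so $k=o(\Lambda(1))$. Put

$$W^*(u,u'):=1+|u-u'|/\theta.$$

Since $|u-u'|=\int W_v\,dv$, (3) gives $J_\sigma(W^*)=J_\sigma(1)+1/\theta$. Moreover, $\int_{-1}^1r^3=6$ and $\mathbb Ea_i=1$. Proposition 1 and Theorem 1 therefore give

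$$\mathbb EN(W^*)=\mathbb EN(1)+k/\theta=\Lambda(W^*)+o(\Lambda(1)). \tag{17}$$

We claim that every symmetric measurable $W$ with $0\le W\le W^*$ satisfies

$$\mathbb EN(W)\ge\Lambda(W)-o\big(\Lambda(1)+k/\theta\big). \tag{18}$$

By (9), expression (15) is a lower bound for $\mathbb EN(W)$. Keep only the slopes with $L>L_0$. The slopes now omitted have measure $o(1)$, and contribute $O_\eta(k)+o(k/\theta)$ to $\Lambda(W^*)$.

Fix $\lambda>0$. At each remaining slope, replace $W$ by $\min\{W,\,1+\lambda Z/\theta\}$. After scaling, (16) applies with error $C\eta(1/Z+\lambda/\theta)$. The part of $W$ that was removed is at most

$$\frac{(|u-u'|-\lambda Z)_+}\theta\le\frac1\theta\int_{|v|>\lambda Z/2}W_v(u,u')\,dv,$$

with $v$ measured from the minimizer of $q_\sigma$. By (3) and (5), removing it lowers $J_\sigma$ by at most $2e^{-\lambda/2}/\theta$. Let $k\to\infty$, then $\eta\to0$, and then $\lambda\to\infty$. This proves (18).

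Take $W=\sum_{j=1}^{\ell-1}W_{v_j}$, which is at most $W^*$ by the spacing assumption. Apply (18) to both $W$ and $W^*-W$. Comparison with (17) shows that $\mathbb EN(W)=\Lambda(W)+o(\Lambda(1)+k/\theta)$. The theorem now follows from (2), (3) and Theorem 1. □

## 6. Computational Analysis

We report no new experiments. Instead, we evaluate the bound $n+s_1+g+2$ of [1] on the families from Section 4. Table 1 follows from (6)–(8) and the inequality $g<n$.

Table 1: Asymptotic expected counts for model (1).

| Slice | Order of $\mathbb En$ | $\mathbb E(n+s_1+g+2)$ |
|---|---|---|
| Fixed polygon | $k^2/\ln k$ | $\sim3\,\mathbb En$ |
| $\ell=\lfloor k^\alpha\rfloor$, $0<\alpha<1/2$ | $k^2/(\ell\ln k)$ | $\sim3\,\mathbb En$ |
| $\ell=\lfloor k^\alpha\rfloor$, $\alpha\ge1/2$ | $k^{3/2}/\sqrt{\ln k}$ | $\sim k\ell$ |

In the first two rows, the bound amounts to three MILPs per contributing slice. In the last row, almost all of it is spent certifying segments, and a vanishing fraction is spent discovering slices.

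For $\ell=k$ the bound grows quadratically in the number of variables. The averages reported for SPEM in [1, Table 1] on the instances from [7] are 53.6, 205.2, 964.0, 3825.2 and 15561.0, and so they also roughly quadruple whenever the size doubles. Those instances have constraints on their binary variables, however, and our theorems do not cover them. The agreement is only suggestive.

## 7. Conclusion

For the separable random model (1), we have shown how the shape of a single slice determines the expected size of the Pareto set. The density $p_\sigma$ controls the counts. The integral of its square gives the number of slices, and under the hypotheses of Theorem 2 its values at the breakpoints give the additional segments.

The results concern expectations, two objectives and uniform coefficients, and they require all slices to be translates of one polygon. Allowing constraints that link the binary and continuous variables is the main step that remains before the standard test instances can be analyzed.
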